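# The best orbit tail in an unreliable $M/G/c$ retrial queue with two-way communication and power-law call durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outgoing call that runs into a long repair takes a server away from incoming traffic. We ask how much of the resulting congestion a better dialing rule can remove. The model is the unreliable retrial queue of Senthil Kumar, Dadlani and Kim, extended to $c$ servers, with Poisson arrivals, exponential retrials, and call durations that have finite means and power-law tails. For every throughput requirement below capacity, we determine the largest tail exponent of the orbit size over all non-anticipating, non-preemptive dialing rules. The lower bound on the tail holds even for rules that see the orbit. It is attained by a rule that limits the number of dialing servers and suspends dialing while any outgoing call is older than a fixed age. The bounds match up to constant factors at non-integer inbound load, and in the exponent at integer load. The usual exponential dialing is strictly suboptimal whenever outgoing calls have the heavier tail and spare capacity exceeds one server. With a single server, its exponent cannot be improved.

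**Keywords** Retrial queue · Two-way communication · Server breakdown · Heavy tails · Dialing control

**Mathematics Subject Classification** 60K25 · 90B22

## 1 Introduction

A blended call center lets idle agents place outgoing calls. This raises utilization, but a customer who finds every agent occupied must call again, and such customers accumulate in an orbit. Each outgoing call commits a server for an unknown time. The commitment is especially risky when equipment can fail during the call and repairs are occasionally very long.

In the standard retrial model of this situation, an idle server dials after an exponential time (Artalejo and Phung-Duc 2012, 2013). Aissani and Phung-Duc (2015) study optimization within that model. Senthil Kumar, Dadlani and Kim (2015) add failures and repairs that depend on the type of call. They obtain the stability condition, the stationary generating functions and reliability indices for one server, and they propose an unreliable multi-server model for further study. For call blending without retrials, Bhulai and Koole (2003) and Gans and Zhou (2003) analyze rules that reserve servers for incoming calls.

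Heavy tails in single-server retrial queues are well understood (Masuyama 2013; Liu, Min and Zhao 2018). The closest multi-server results concern first-come-first-served queues. Scheller-Wolf and Vesilo (2006) and Foss and Korshunov (2012) show that, at non-integer load, large delays arise when enough servers hold long jobs simultaneously to overload the rest. For two servers at load one, Blanchet and Murthy (2015) identify a competing mechanism, in which the remaining server is critically loaded for a much longer time. We borrow both pictures. Li, Harchol-Balter and Scheller-Wolf (2026) optimize response-time tails by scheduling the arriving jobs. To our knowledge, the best tail obtainable by choosing when to start outgoing work has not been determined.

This paper determines it. Let $\sigma<c$ be the inbound load and $s=\lceil c-\sigma\rceil$. Suppose that incoming and outgoing calls, repairs included, have tails of order $x^{-a_1}$ and $x^{-a_2}$, with $a_1,a_2>1$. Require that on average more than $\omega_0$ servers work on outgoing calls, where $0\le\omega_0<c-\sigma$, and put $m=\lfloor\omega_0\rfloor+1$. For non-integer $\sigma$, the lightest orbit tail that a non-anticipating, non-preemptive rule can achieve has order $x^{-\kappa_m}$, where

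$$\kappa_m=\min\Big\{s(a_1-1),\ \min_{1\le j\le m}\big[(s-j)(a_1-1)+ja_2-1\big]\Big\}.$$

Exponential dialing gives the exponent $s(\min(a_1,a_2)-1)$. For integer $\sigma$, the best exponent is $\min\{\min(a_1,2)\kappa_m,\ \kappa_m+a_1-1\}$.

The gain has a simple source. Under exponential dialing, long outgoing calls accumulate one at a time. Our rule forces overlapping outgoing calls to start within a bounded time of each other, and no rule with the required throughput can avoid such clusters.

Sect. 2 formulates the model. Sect. 3 proves stability and the matching bounds. Sect. 4 draws the consequences for performance and reliability measures, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 System model formulation

There are $c\ge1$ identical servers and no waiting room. Incoming calls arrive in a Poisson process of rate $\lambda$. A call that finds an idle server starts service. Otherwise it joins the orbit, where each call retries at rate $\nu$. We write $i=1$ for incoming and $i=2$ for outgoing calls.

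A type-$i$ call needs a service time $S_i>0$ with mean $\mu_{i,1}$. During this service the server fails at rate $\beta_i\ge0$. The call keeps the server through a repair time distributed as $R_i$, with mean $\gamma_{i,1}$, and then resumes. All these variables are independent. The *completion time* $B_i$, which includes the repairs, has mean $b_i=\mu_{i,1}(1+\beta_i\gamma_{i,1})$. Throughout, we assume that

$$\sigma:=\lambda b_1<c,\qquad \Pr[S_i>x]+\beta_i\Pr[R_i>x]\asymp x^{-a_i},\quad 1<a_i<\infty. \tag{1}$$

Here $\asymp$ means that the ratio stays between two positive constants for large $x$. The heavy tail may thus come from repairs alone. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the model and the rule, but not on time or on the levels $x,u,w,y,z$.

The system starts empty. Let $N(t)$ be the orbit size and $Q_i(t)$ the number of servers holding type-$i$ calls. For an interval $W$, let $A(W)$ count the new arrivals in $W$ and let $D(W)$ count the incoming calls that start service in $W$. A call is *$y$-long* if its completion time exceeds $y$. Its *age* is the time since it started service.

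**Dialing rules.** A dialing rule decides when idle servers start outgoing calls, of which there is an unlimited supply. It may randomize and may use the whole past, including orbit sizes, ages, failures and repairs. It cannot interrupt a call.

Formally, calls of each type are drawn, in order of starting, from an i.i.d. sequence, and are revealed only as they progress. Hence, given the past, the calls in progress evolve independently. Future arrivals and the unused parts of the two sequences are independent of the past and of those calls.

An arbitrary rule need not have a steady state. We therefore write $\langle f\rangle=\liminf_{t\to\infty}t^{-1}\int_0^tf(v)\,dv$ and define the *outbound load* and the *orbit tail* by

$$\omega=\langle E[Q_2(\cdot)]\rangle,\qquad \Psi(x)=\langle\Pr[N(\cdot)>x]\rangle .$$

These are the stationary quantities whenever a limiting distribution exists. In a stable system the outbound throughput is $\omega/b_2$, and $\omega\le c-\sigma$.

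**The hold rule $\Pi(m,\alpha,T)$.** Only servers $1,\dots,m$ dial. Each of them starts an outgoing call at rate $\alpha$ while idle, except that all dialing is suspended whenever an outgoing call older than $T$ is in progress. An incoming call takes the idle server with the largest index.

This rule does not observe the orbit. We call $\Pi(c,\alpha,\infty)$ *exponential dialing*. For $c=1$ it is the model of Senthil Kumar et al. (2015).

**Exponents.** Put $s=\lceil c-\sigma\rceil$ and $\theta=\min(a_1,2)$. For $1\le j,m\le s$, define

$$k_0=s(a_1-1),\qquad k_j=(s-j)(a_1-1)+ja_2-1,$$

$$\kappa_m=\min_{0\le j\le m}k_j,\qquad \kappa_e=s(\min(a_1,a_2)-1).$$

Finally, define the strictly increasing function

$$\Gamma(k)=\begin{cases}k,&\sigma\text{ not an integer},\\ \min\{\theta k,\ k+a_1-1\},&\sigma\text{ an integer}.\end{cases}$$

## 3 Steady-state distribution of the orbit

We first prove stability and an upper bound for the hold rule, and show that it can meet any throughput requirement below capacity. We then prove the lower bound for all rules. Corollary 1 combines these results.

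### 3.1 Preliminary estimates

The first lemma uses the standard truncation method of Fuk and Nagaev (1971).

**Lemma 1.**

*(a) Let $X_1,X_2,\dots$ be i.i.d. and nonnegative, with $\Pr[X_1>x]=O(x^{-a})$ and $a>1$. Fix $p<\min(a,2)$ and $\eta,K>0$. For every sufficiently small $\delta>0$, uniformly over $n\le Cz^p$,*

$$\Pr\Big[\sum_{l\le n}(X_l\wedge\delta z)>nE[X_1]+\eta z\Big]=O(z^{-K}).$$

*(b) $\Pr[B_i>x]\asymp x^{-a_i}$.*

*Proof.* By Bennett's (1962) inequality, a sum of $n$ independent copies of a variable $Y\in[0,y]$ exceeds its mean by $h$ with probability at most $(enE[Y^2]/(hy))^{h/y}$. Take $y=\delta z$, $h=\eta z$ and $p<p'<\min(a,2)$. Since $E[(X_1\wedge y)^2]=O(y^{2-p'})$, the bound is $O(z^{-(p'-p)\eta/\delta})$. This proves (a).

For the lower bound in (b), note that $B_i\ge S_i$. If $\beta_i>0$, there is also a positive probability of a first repair, whose length is independent of its occurrence.

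For the upper bound, let $y=\delta x$. The probability that $S_i$ or one of the call's repairs exceeds $y$ is at most $\Pr[S_i>y]+\beta_i\mu_{i,1}\Pr[R_i>y]$. The probability of more than $2\beta_iy$ failures in $y$ units of service is exponentially small. Outside these events, $B_i$ is at most $y$ plus a sum of at most $2\beta_iy$ repairs truncated at $y$. For small $\delta$, part (a) shows that this exceeds $x$ with probability $O(x^{-a_i})$. ∎

**Lemma 2.** *Consider $\Pi(m,\alpha,T)$. Fix an interval $W$ of length $w$, types $i_1,\dots,i_r$ and levels $y_1,\dots,y_r\in[1,w]$. The probability that there are $r$ distinct calls, the $l$th of type $i_l$, $y_l$-long and in progress at some time in $W$, is at most*

$$C\prod_{l=1}^r w\,y_l^{-a_{i_l}}.$$

*Suppose that $T<\infty$ and that $j\ge1$ of these calls are outgoing, have the same level $y$, and are required to be in progress at a common instant. Then the product of their $j$ factors may be replaced by $wy^{-ja_2}$.*

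*Proof.* Number the calls in order of starting. Let $\mathcal G_n$ contain the history up to the $n$th start, together with the completion times of the first $n$ calls.

Choose $d>0$ with $\Pr[B_i>d]\ge1/2$ for both types. Each start has conditional probability at least $1/2$ of occupying its server for time $d$. Hence, given $\mathcal G_n$, the expected number of later starts in any unit interval is at most $C$. This holds under every rule.

A completion time is independent of the earlier calls and of its own starting time. Given $\mathcal G_n$, the expected number of later $y$-long calls of type $i$ that meet $W$ is therefore at most

$$C(w+1)\Pr[B_i>y]+C\sum_{l\ge0}\Pr[B_i>y,\ B_i\ge l]\le Cwy^{-a_i}.$$

Likewise, the expected number of later $y$-long outgoing calls that start within time $T$ of a specified earlier call is at most $C(T+1)y^{-a_2}$. Under the hold rule, outgoing calls that are in progress together started within time $T$ of the earliest one.

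Now fix the order in which the $r$ calls start, and bound the expected number of such lists by conditioning successively, from the last call to the first. Summing over the $r!$ orders proves both claims. ∎

For an integer $0\le u\le t$, let $H_u$ be the event that $N>x/2$ throughout $(t-u,t]$ and

$$D(t-u,t]\le A(t-u-1,t]-x/2+1 .$$

If $N(t)>x$, let $\tau$ be the last time before $t$ at which $N$ crossed above $x/2$. Since $N(t)-N(\tau)=A(\tau,t]-D(\tau,t]$, the event $H_u$ occurs for $u=\lfloor t-\tau\rfloor$. If $u<x/(4\lambda)$, then $H_u$ requires at least $x/2-1$ arrivals in the last $x/(4\lambda)+1$ time units. Thus

$$\Pr[N(t)>x]\le Ce^{-x/C}+\Pr\Big[\bigcup_{u\ge x/(4\lambda)}H_u\Big]. \tag{2}$$

**Lemma 3.** *Consider $\Pi(m,\alpha,T)$, and fix $1\le p<\theta$ and $\eta,K>0$. The following holds for every sufficiently small $\delta>0$ and all large $x$. Let $u\ge x/(4\lambda)$, and let $z\in\{u,x\}$ satisfy $u\le z^p$. On $H_u$, outside an event of probability $O(z^{-K})$, the total server time in $(t-u,t]$ spent idle or on calls that are not $\delta z$-long is at most*

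$$\sigma u-b_1x/2+\eta z .$$

*Proof.* Fix a small $\varepsilon>0$. Each of the following estimates fails on $H_u$ with probability $O(z^{-K})$.

1. We have $A(t-u-1,t]\le\lambda u+\varepsilon z$, by a Poisson tail bound and $z^2/u\ge z^{2-p}$. Hence at most $n=\lambda u-x/2+1+\varepsilon z$ incoming calls start in the window.

2. Those of them that are not $\delta z$-long use time at most $b_1n+\varepsilon z$, by Lemma 1.

3. The time during which some server is idle is at most $\varepsilon z$. Indeed, while a server is idle and $N>x/2$, incoming calls start at rate at least $\nu x/2$. A violation therefore has probability at most $\Pr[\mathrm{Poisson}(\nu\varepsilon xz/2)\le n]$, and $n=O(u)=o(xz)$.

4. At most $2c\alpha\varepsilon z$ outgoing calls start. This follows from step 3 and a Poisson tail bound, because the dialing rate is at most $c\alpha$ and vanishes when no server is idle.

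5. Those of them that are not $\delta z$-long use time at most $2c\alpha\varepsilon b_2z+\varepsilon z$, by Lemma 1.

Calls already in progress at $t-u$ that are not $\delta z$-long use time at most $c\delta z$. Idle server time is at most $c\varepsilon z$. Add these contributions, and choose first $\varepsilon$ and then $\delta$ small. ∎

### 3.2 Stability and the upper bound

**Theorem 1.** *Assume (1). Let the rule be either $\Pi(m,\alpha,T)$ with $m\le s$ and $T<\infty$, or exponential dialing. Put $\kappa=\kappa_m$ in the first case and $\kappa=\kappa_e$ in the second. The system is regenerative with finite mean cycle length, has a limiting distribution, and satisfies*

$$\sup_t\Pr[N(t)>x]\le Cx^{-\kappa}. \tag{3}$$

*In the first case, if $\sigma$ is an integer, then for every $\varepsilon>0$,*

$$\sup_t\Pr[N(t)>x]\le C_\varepsilon x^{-\Gamma(\kappa_m)+\varepsilon}. \tag{4}$$

*Proof.* **Proof of (3).** Apply Lemma 3 with $z=u$, $p=1$ and $0<\eta<c-s+1-\sigma$. On $H_u$, outside the exceptional event, less than $(c-s+1)u$ server time is spent away from $\delta u$-long calls. At some instant, therefore, at least $s$ such calls are in progress.

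Let $w$ be the power of two with $u\le w<2u$. We have found a set $\mathcal U$ of $s$ calls that are $\delta w/2$-long and in progress at a common instant of $[t-w,t]$. Suppose that $j$ of them are outgoing. Under the hold rule we have $j\le m$, and Lemma 2 bounds the probability of such a set by $Cw^{-k_j}$. Under exponential dialing the bound is $Cw^{-(s-j)(a_1-1)-j(a_2-1)}$. In both cases it is at most $Cw^{-\kappa}$.

Sum this over powers of two $w\ge x/(4\lambda)$, and sum the exceptional probabilities over $u$, with $K$ large. Then (2) gives (3).

**Proof of (4).** Now $\sigma=c-s$. Take $p<\theta$ close to $\theta$. By the argument above, the values $u>x^p$ contribute $O(x^{-p\kappa})$ to (2).

For $u\le x^p$, apply Lemma 3 also with $z=x$ and $\eta<b_1/2$. Less than $(c-s)u$ server time is then spent away from $\delta x$-long calls. So, besides $\mathcal U$, there is a set $\mathcal V$ of $s+1$ calls that are $\delta x$-long and in progress at a common instant of $[t-w,t]$. Here $x/(4\lambda)\le w\le2x^\theta$. Put $\xi=a_1-1$ and distinguish two cases.

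*Some incoming call of $\mathcal V$ is not in $\mathcal U$.* Apply Lemma 2 to $\mathcal U$ together with this call. The resulting bound is $Cw^{1-\kappa}x^{-a_1}$. It is monotone in $w$, so it is at most

$$C\max\{x^{-\kappa-\xi},\ x^{-\theta\kappa+\theta-a_1}\}\le Cx^{-\Gamma(\kappa)}.$$

*Every incoming call of $\mathcal V$ is in $\mathcal U$.* Then $\mathcal V$ has $j$ outgoing calls with $1\le j\le m$. Its $r=s+1-j\ge1$ incoming calls are $\delta w/2$-long. Lemma 2, applied to $\mathcal V$, gives the bound $Cw^{1-r\xi}x^{-ja_2}$.

If $r\xi\ge1$, this is at most $Cx^{-k_j-\xi}\le Cx^{-\Gamma(\kappa)}$. Otherwise $\xi<1$ and $\theta=1+\xi$, and the bound is at most $Cx^{-k_j-r\xi^2}$. For $j=1$ we have

$$k_1+s\xi^2=k_1+\xi k_0\ge\theta\kappa .$$

For $j\ge2$ we have $k_j=k_{j-1}+a_2-\xi\ge\kappa+1-\xi$, so

$$k_j+r\xi^2\ge\kappa+1-\xi+\xi^2\ge\kappa+\xi .$$

In every case the bound is $Cx^{-\Gamma(\kappa)}$. There are $O(\log x)$ values of $w$, and the exceptional events are negligible for large $K$. This proves (4).

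**Stability.** By (3) and Lemma 2, there is an $n_0$ such that, for every $t$,

$$\Pr[N(t)\le n_0\text{ and no }n_0\text{-long call is in progress at }t]\ge1/2. \tag{5}$$

Generate the dials by thinning a Poisson process of rate $c\alpha$. With probability $e^{-(\lambda+c\alpha)L}$, neither this process nor the arrival process has a point in $(t,t+L]$. In that case, if $L$ is large, a system in the state described in (5) empties by time $t+L$ with probability at least $1/2$.

The probability of being empty at $t+L$ is thus bounded below uniformly in $t$. Entrances to the empty state are regeneration points, so the mean cycle length is finite. Each cycle begins with an exponential sojourn, and the limiting distribution exists. ∎

### 3.3 The outbound load of the hold rule

**Theorem 2.** *Assume (1), and let $1\le m\le s$. For every $\omega_0<\min(m,c-\sigma)$, there are finite $\alpha$ and $T$ such that $\Pi(m,\alpha,T)$ has outbound load greater than $\omega_0$.*

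*Proof.* We work in steady state. Let $J'$ be the number of idle servers among $1,\dots,m$, and let $J''$ be the number among the others. Incoming calls start at rate $\lambda$, so $E[Q_1]=\sigma$ and

$$\omega=c-\sigma-E[J']-E[J'']. \tag{6}$$

Outgoing calls start at rate $\omega/b_2\le m/b_2$. This rate equals $\alpha E[J';\text{dialing not suspended}]$. Dialing is suspended with probability at most $(m/b_2)E[(B_2-T)^+]$. Hence

$$E[J']\le\zeta:=\frac m{b_2}\Big(\frac1\alpha+mE[(B_2-T)^+]\Big),$$

and $\zeta\to0$ as $\alpha,T\to\infty$.

To bound $E[J'']$, fix an integer $n$ and let $g(l)=\min\{1,(2-l/n)^+\}$. Give weight $g(l)$ to each incoming start that leaves $l$ calls in the orbit. By level crossing, such starts occur at the same rate as arrivals that find $l$ calls in the orbit. The total weighted rate is therefore $\lambda E[g(N)]$. Servers $1,\dots,m$ contribute at most $(\lambda+2n\nu)\zeta$ to it.

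Fix $L>0$ and put $\ell=E[B_1\wedge L]$. The orbit grows only through arrivals, and $g$ is nonincreasing with slope at least $-1/n$. So, for a call that starts with weight $g_0$, the integral of $g(N)$ over its duration has expectation at least $\ell(g_0-\lambda L/n)$. Summing over the calls on the $c-m$ servers that do not dial gives

$$E[(c-m-J'')g(N)]\ge\lambda\ell E[g(N)]-b_1(\lambda+2n\nu)\zeta-b_1\lambda^2L/n .$$

Moreover, $\nu n\Pr[J''\ge1,\ N>n]\le\lambda$, because incoming calls start at total rate $\lambda$. Since $g=1$ on $[0,n]$, we obtain

$$E[J'']\le(c-m-\lambda\ell)^++b_1(\lambda+2n\nu)\zeta+\frac{b_1\lambda^2L}n+\frac{c\lambda}{\nu n}.$$

Choose $L$ large, then $n$, and then $\alpha$ and $T$. The lower bound on $\omega$ given by (6) comes arbitrarily close to $c-\sigma-(c-m-\sigma)^+=\min(m,c-\sigma)$. ∎

### 3.4 The lower bound for every rule

Let $Z_j(t,u)$ be the event that at least $j$ calls in progress at time $t$ have remaining duration greater than $u$. The next lemma converts blocked servers into a large orbit.

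**Lemma 4.** *Consider any dialing rule. Suppose that $0\le j\le s$, $k\ge0$, and $\langle\Pr[Z_j(\cdot,u)]\rangle\ge u^{-k}/C$ for all large $u$. Then, for all large $x$,*

$$\Psi(x)\ge x^{-\Gamma(k+(s-j)(a_1-1))}/C .$$

*Proof.* Let $r=s$ if $\sigma$ is not an integer, and let $r\in\{s,s+1\}$ otherwise. Put $h=c-r$, so that $0\le h\le\sigma$. Let $X_1,X_2,\dots$ be the completion times of the successive incoming calls that start after $t$.

**Step 1: more servers become blocked.** Let $F$ be the event that $A(t,t+u]\ge\lambda u/2$ and that at least $r-j$ of the first $\lceil\lambda u/4\rceil$ variables $X_l$ exceed $2u$. It is independent of $Z_j(t,2u)$. By Lemma 1(b), it has probability at least $u^{-(r-j)(a_1-1)}/C$.

Suppose that $F$ and $Z_j(t,2u)$ both occur. If all $\lceil\lambda u/4\rceil$ calls start by $t+u$, then $Z_r(t+u,u)$ occurs. Otherwise $N(t+u)>\lambda u/4$. Thus

$$\Pr[N(t+u)>\lambda u/4]+\Pr[Z_r(t+u,u)]\ge\frac{u^{-(r-j)(a_1-1)}}C\Pr[Z_j(t,2u)]. \tag{7}$$

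**Step 2: the orbit grows.** Take $u=Lx$ with a large constant $L$ if $h<\sigma$, and take $u=x^\theta$ if $h=\sigma$. We claim that, for some $p_0>0$ and all large $x$,

$$\Pr[N(t+u)>x]\ge p_0\Pr[Z_r(t,u)]. \tag{8}$$

On $Z_r(t,u)$, at most $h$ servers can take calls during $(t,t+u]$. If $n$ incoming calls start in this interval, then $\sum_{l\le n}(X_l\wedge y)\le h(u+y)$ for every $y>0$. It therefore suffices to choose $n$ and $y$ so that the event

$$\sum_{l\le n}(X_l\wedge y)>h(u+y),\qquad A(t,t+u]\ge n+x \tag{9}$$

has probability bounded below. This event is independent of $Z_r(t,u)$, and its two parts are independent of each other.

If $h<\sigma$, choose $\lambda'\in(h/b_1,\lambda)$ and a constant $y$ with $\lambda'E[B_1\wedge y]>h$. Take $n=\lceil\lambda'u\rceil$ and $L>2/(\lambda-\lambda')$. By the law of large numbers, (9) has probability tending to one.

If $h=\sigma$, write $\Sigma_n=\sum_{l\le n}(X_l\wedge x)$. For $n\le2\lambda u$ we have $nE[(B_1-x)^+]\le Cx^{\theta+1-a_1}\le Cx$. Also, $\Pr[\Sigma_n\ge E[\Sigma_n]-8x]\ge1/4$. This follows from the Berry–Esseen theorem if the standard deviation of $\Sigma_n$ is at least $4x$, and from Chebyshev's inequality otherwise. Hence there is a constant $C_1$ with

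$$\Pr[\Sigma_n\ge b_1n-C_1x]\ge1/4\qquad(n\le2\lambda u). \tag{10}$$

If $\theta=2$, take $y=x$ and $n=\lceil\lambda u+Mx\rceil$, where $b_1M>C_1+\sigma$. The event in (10) implies the first part of (9). The second part has probability bounded below by the central limit theorem, since $x=\sqrt u$.

If $\theta<2$, take $y=2x$ and $n=\lfloor\lambda u-2x\rfloor$. The second part of (9) now has probability tending to one. Furthermore,

$$\sum_{l\le n}(X_l\wedge2x)\ge\Sigma_n+x\,\#\{l\le n:X_l>2x\}.$$

The count on the right is binomial with mean of order $ux^{-a_1}=1$. It exceeds the constant $C_1+2b_1+2\sigma+1$ with probability bounded below. This event and the event in (10) are both increasing in the independent variables $X_l$, so they are positively correlated (Harris 1960). Together they imply the first part of (9). This proves (8).

**Step 3: averaging.** In each case we may assume $\lambda u/4\ge x$. Insert (8), at time $t+u$, into (7) and average over $t$. This gives

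$$\Psi(x)\ge u^{-k-(r-j)(a_1-1)}/C .$$

For non-integer $\sigma$ we have $r=s$ and $u=Lx$. For integer $\sigma$, the choices $r=s$, $u=x^\theta$ and $r=s+1$, $u=Lx$ give the two terms in $\Gamma$. ∎

**Theorem 3.** *Assume (1), and let $1\le m\le s$. Every dialing rule with outbound load $\omega>m-1$ satisfies $\Psi(x)\ge x^{-\Gamma(\kappa_m)}/C$ for all large $x$.*

*Proof.* Lemma 4 with $j=k=0$ gives the exponent $\Gamma(k_0)$. By the same lemma, it remains to show that

$$\langle\Pr[Z_j(\cdot,u)]\rangle\ge u^{1-ja_2}/C,\qquad1\le j\le m. \tag{11}$$

Fix $T_0,\delta>0$. Call an outgoing call in progress *risky* if two conditions hold. Its age is at most $T_0$, and, given the past, its remaining service requirement (excluding repairs) exceeds $\delta$ with probability at least $1/2$.

A call spends expected time at most $\delta(1+\beta_2\gamma_{2,1})$ with remaining service requirement at most $\delta$. The expected time that it spends in progress without being risky is therefore at most

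$$E[(B_2-T_0)^+]+2\delta(1+\beta_2\gamma_{2,1}).$$

The expected number of starts by time $t$ is $O(t+1)$, as in the proof of Lemma 2. For large $T_0$ and small $\delta$, the lower time average of the expected number of risky calls thus exceeds $m-1$. This number is an integer not exceeding $c$, so

$$\langle\Pr[\text{at least }m\text{ risky calls are in progress}]\rangle>0 .$$

Given the past, a risky call lasts for more than a further $2u$ time units with probability at least

$$\max\Big\{\Pr[S_2>T_0+2u],\ \tfrac12(1-e^{-\beta_2\delta})\Pr[R_2>2u]\Big\}\ge u^{-a_2}/C .$$

The first term uses that its attained service is at most $T_0$. The second accounts for a new failure followed by a long repair.

Let $Y_v$ be the event that, at time $v$, at least $j$ outgoing calls have age at most $T_0$ and remaining duration greater than $2u$. By conditional independence of the calls, $\langle\Pr[Y_\cdot]\rangle\ge u^{-ja_2}/C$.

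If $Y_v$ occurs for some $v\in[t-u,t]$, then $Z_j(t,u)$ occurs. The set of such $v$ has measure at most $cT_0$. Indeed, each server carries at most one such call during this interval, and that call has age at most $T_0$ for at most $T_0$ time units. Therefore

$$cT_0\Pr[Z_j(t,u)]\ge\int_{t-u}^t\Pr[Y_v]\,dv .$$

Averaging over $t$ proves (11). ∎

**Corollary 1 (best exponent).** *Assume (1). Let $0\le\omega_0<c-\sigma$ and $m=\lfloor\omega_0\rfloor+1$. Every dialing rule with outbound load greater than $\omega_0$ has $\Psi(x)\ge x^{-\Gamma(\kappa_m)}/C$ for large $x$. Some stable rule $\Pi(m,\alpha,T)$ has outbound load greater than $\omega_0$ and satisfies*

$$\Psi(x)\asymp x^{-\kappa_m}\quad(\sigma\text{ not an integer}),\qquad \Psi(x)=x^{-\Gamma(\kappa_m)+o(1)}\quad(\sigma\text{ an integer}).$$

*Proof.* We have $m\le s$ and $m-1\le\omega_0<\min(m,c-\sigma)$. Apply Theorems 1–3. ∎

### 3.5 Exponential dialing

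**Theorem 4.** *Assume (1). For every $\alpha>0$, exponential dialing satisfies $\Psi(x)\ge x^{-\Gamma(\kappa_e)}/C$ for large $x$. In particular, $\Psi(x)\asymp x^{-\kappa_e}$ if $\sigma$ is not an integer.*

*Proof.* By (3), and by Lemma 4 with $j=0$ and $j=s$, it suffices to show that

$$\Pr[Z_s(t+u,u)]\ge u^{-s(a_2-1)}/C$$

for all $t$ and all large $u$.

Condition on the event in (5). Represent the dials after $t$ as the points of a Poisson process of rate $\alpha$, run on the clock of accumulated idle server time. Let $n=\lceil\eta u\rceil$ for a small $\eta>0$.

Consider the event that exactly $s$ of the next $n$ outgoing completion times exceed $2u$, while the others sum to at most $2b_2n$. Since $2b_2n\le2u$, its probability is at least

$$\tfrac12\binom ns\Pr[B_2>2u]^s\ge u^{-s(a_2-1)}/C .$$

Independently of it, the following events hold with probability tending to one:

- $A(t,t+u]\le(1+\eta)\lambda u$;
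- the next $n_0+\lfloor(1+\eta)\lambda u\rfloor$ incoming completion times sum to at most $(1+2\eta)\sigma u$;
- the $n$th point of the dialing process occurs before idle time $2n/\alpha$.

Suppose that all these events occur but fewer than $s$ of the long outgoing calls have started by $t+u$. Then fewer than $n$ dials have occurred. Accounting for all server time in $(t,t+u]$ gives

$$cu\le cn_0+(s-1)u+2b_2n+(1+2\eta)\sigma u+2n/\alpha .$$

This is false for small $\eta$ and large $u$, because $s-1+\sigma<c$. Hence all $s$ long calls start by $t+u$, and $Z_s(t+u,u)$ occurs. ∎

## 4 Performance and reliability analysis

We keep assumption (1), and let $\omega_0$ and $m$ be as in Corollary 1.

### 4.1 Moments of the orbit size

Let $q>0$. By Corollary 1 and Fatou's lemma, a rule with outbound load greater than $\omega_0$ and $\langle E[N(\cdot)^q]\rangle<\infty$ exists **if and only if** $q<\Gamma(\kappa_m)$. This criterion is exact at integer loads as well.

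To compare with exponential dialing, write

$$k_j=(s-j)(a_1-1)+j(a_2-1)+(j-1),\qquad j\ge1.$$

Then $\kappa_m=\kappa_e$ if $s=1$ or $a_2\ge a_1$, and $\kappa_m>\kappa_e$ otherwise. So, when $s\ge2$ and $a_2<a_1$, every exponential dialing rule is beaten by a hold rule with a larger outbound load and a strictly larger tail exponent. In the remaining cases, at non-integer load, exponential dialing already has the best tail up to a constant factor.

In particular, for $c=1$ no rule with positive outbound load has an exponent above $\min(a_1,a_2)-1$. The formula for $E[N]$ in Senthil Kumar et al. (2015) requires finite second moments of the service and repair times. Under (1), no change of dialing rule can remove that requirement.

### 4.2 Expected waiting time in orbit

By Little's law, the mean waiting time in a stable system is $E[N]/\lambda$. Suppose that $c-\sigma>1$ and $a_1\ge2$. Then $k_0\ge2$, and $k_j>s-1\ge1$ for $j\ge1$. Hence a hold rule achieves a finite mean waiting time for every $a_2>1$ and every $\omega_0<c-\sigma$.

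In contrast, at non-integer load, exponential dialing has an infinite mean waiting time whenever $a_2\le1+1/s$, however small $\alpha$ is.

### 4.3 Server availability and failure frequency

Under any of the stable rules above, incoming calls start at rate $\lambda$ and outgoing calls at rate $\omega/b_2$. A type-$i$ call causes $\beta_i\mu_{i,1}$ failures on average. The total failure frequency and the availability per server are therefore

$$P_f=\lambda\beta_1\mu_{1,1}+\frac{\omega}{b_2}\beta_2\mu_{2,1},\qquad P_a=1-\frac1c\Big(\lambda\beta_1\mu_{1,1}\gamma_{1,1}+\frac\omega{b_2}\beta_2\mu_{2,1}\gamma_{2,1}\Big).$$

For $c=1$ and exponential dialing, these reduce to the indices of Senthil Kumar et al. (2015). They depend on the rule only through $\omega$, so they do not register the differences found in Sects. 4.1 and 4.2.

## 5 Numerical Examples and Discussions

The table evaluates the exponents for $c=10$ and $a_1=4$. In every row $s=5$. The numbered columns give the best exponent when the outbound load must exceed $\omega_0$, with $m=\lfloor\omega_0\rfloor+1$. The last column follows from Theorems 1 and 4.

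| $\sigma$ | $a_2$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | Exponential dialing |
|---|---|---|---|---|---|---|---|
| 5.5 | 5 | 15 | 15 | 15 | 15 | 15 | 15 |
| 5.5 | 3.5 | 14.5 | 14.5 | 14.5 | 14.5 | 14.5 | 12.5 |
| 5.5 | 1.2 | 12.2 | 10.4 | 8.6 | 6.8 | 5 | 1 |
| 5 | 1.2 | 15.2 | 13.4 | 11.6 | 9.8 | 8 | between 1 and 2 |

The first three rows show the three regimes that occur when $s\ge2$.

- If $a_2\ge a_1$, incoming calls determine the exponent and dialing control cannot raise it.
- If $a_1-1\le a_2<a_1$, the best exponent is $\Gamma(k_1)$, whatever throughput is required.
- If $a_2<a_1-1$, the best exponent is $\Gamma(k_m)$. It falls each time the required outbound load reaches another integer.

In the third row, exponential dialing has an infinite mean orbit size at every positive dialing rate. A hold rule has a finite fourth moment while using an arbitrarily large fraction, short of all, of the spare capacity. The constants in its tail bound depend on $\alpha$ and $T$, and we do not claim that they stay bounded as the load approaches capacity.

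## 6 Conclusion

For power-law call durations with finite means, we have determined how far dialing control can improve the orbit tail of an unreliable retrial queue with two-way communication. With one server, the exponent of exponential dialing is optimal. With more than one server's worth of spare capacity and heavier-tailed outgoing calls, it is not. An age limit, together with a limit on the number of dialing servers, then attains the best exponent.

At integer load, our optimal bounds agree only in the exponent, and the exact exponent of exponential dialing is not determined in general. The best constant in front of the optimal power is also open.
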